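# Sample size planning for K-armed experiments without a holdout set

Claude

*Autonomous unpublished manuscript*

## Abstract

Ruiz (2024) gives a sample size that suffices to estimate counterfactual means in learned subgroups of a $K$-armed experiment, provided that the outcomes used for estimation are hidden from the learner. We remove this requirement for axis-aligned trees. The tree may be chosen from the whole sample by any algorithm. When the number of features is fixed and their density is bounded above and below, the leading term of the per-cell sample size does not change. The total is therefore asymptotically half that of the usual even split. For arbitrary feature distributions, and for many features, there is an extra cost, and we determine its leading term exactly. The upper bounds hold in finite samples, and the matching lower bounds apply to all estimators. With many features, randomly perturbing the leaf means halves the extra cost at a random test point and is optimal to first order.

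## 1 Introduction

An experimenter who plans to report treatment means in data-driven subgroups must decide how many units to enroll. Ruiz (2024, Proposition 1) treats this as simultaneous inference. Suppose there are $K$ arms and $L$ subgroups, the cell means are normal, and outcome variances are at most $\sigma^2$. For margin $\epsilon$ and confidence $1-\alpha$, the sufficient number of observations per cell has leading term

$$
\frac{2\sigma^2}{\epsilon^2}\log\frac K\alpha
\qquad\text{or}\qquad
\frac{2\sigma^2}{\epsilon^2}\log\frac{KL}\alpha. \tag{1}
$$

The first expression gives accuracy at a random test point, and the second gives it in all subgroups. Both count only *honest* observations, whose outcomes were not used to form the subgroups (Athey and Imbens, 2016). The even split used by Ruiz doubles the enrollment.

We ask what replaces (1) when every observation is used both to learn a tree and to estimate its leaf means. As in Berk et al. (2013), the guarantee must hold whatever the selection rule.

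The closest earlier result is Theorem 1 of Wager and Walther (2015). It assumes balanced splits and a feature density bounded above and below. It controls all leaves at rate $\sqrt{\log n\log d/m}$ in high dimension $d$, where $m$ is the minimum leaf size, and this rate is optimal up to a constant. Xu, Ghosh and Tan (2026) use uniform concentration over trees to obtain risk rates up to logarithmic factors. Neufeld, Gao and Witten (2022) give conditional inference specific to CART. For regular designs in fixed dimension, the constant in $2\log L$ is familiar from scan statistics (Arias-Castro, Donoho and Huo, 2005; Walther, 2010; Sharpnack and Arias-Castro, 2016), and our uniform bound in that case agrees with it. To our knowledge, the sharp sample sizes for a random test point, for arbitrary feature distributions, and for many features are new.

The rest of this section defines the problem. Section 2 gives sufficient sample sizes, Section 3 shows that their leading terms are necessary, and Section 4 discusses limitations. Proofs are in the appendix.

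### 1.1 Tree model for conditional counterfactual means

Let $(X_i,W_i,Y_i)_{i\le n}$ be i.i.d. The features $X_i\in\mathbb R^d$ have law $P$. The arm $W_i$ is uniform on $\{1,\dots,K\}$, with $K\ge2$, and is independent of the features and potential outcomes.

A *tree* partitions $\mathbb R^d$ into boxes by recursive splits $x_j\le t$ versus $x_j>t$. For a box $B$, let $n_w(B)$ and $\hat\mu_w(B)$ be the count and mean outcome of the observations in $B$ assigned to arm $w$.

Write $n=KLm$, with $L$ and $m$ positive integers. A tree is *admissible* if $n_w(B)\ge m$ for every leaf and arm. Such a tree has at most $L$ leaves, so $L$ is the leaf budget. A *learner* is any measurable, possibly randomized, map from the entire sample to a tree. Depth and balance are unrestricted.

#### 1.1.1 The inference target

The target and the estimation error are

$$
\mu_w(B)=\mathbb E[Y\mid W=w,X\in B],\qquad
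\delta_w(B)=\hat\mu_w(B)-\mu_w(B).
$$

By randomization, $\mu_w(B)$ is the population mean of the potential outcome $Y(w)$ in $B$. Let $B(x)$ be the learned leaf containing $x$, and let $X'\sim P$ be an independent test point. The two failure probabilities are

$$
\begin{aligned}
p_{\rm rand}&=\Pr\{\text{the tree is admissible and }\max_w|\delta_w(B(X'))|\ge\epsilon\},\\
p_{\rm unif}&=\Pr\{\text{the tree is admissible and }\sup_x\max_w|\delta_w(B(x))|\ge\epsilon\}.
\end{aligned}
$$

We define them in the same way for other estimators. Whenever all arm means are within $\epsilon$, the best arm's mean is within $\epsilon$ and every treatment contrast is within $2\epsilon$, as in Ruiz (2024, Lemma 1).

## 2 Main result

Fix a standard deviation bound $\sigma$ and a range $R\ge2\sigma$. Put

$$
\lambda=\frac\epsilon{\sigma^2},\qquad \theta=\lambda R,\qquad \rho=\frac R\sigma,\qquad H=\frac{m\epsilon^2}{2\sigma^2},
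$$

$$
J=\lceil\rho\sqrt H\rceil+1,\qquad
\Delta=(1-7\theta)H-\log(4KJ),\qquad h=\frac{\epsilon\Delta}{2H}.
$$

Thus $H$ is the cell size in the units of (1), and $\Delta$ is roughly what remains after paying for $K$ arms. Throughout this section, $\theta\le1/20$ and $\Delta>0$.

Our key lemma converts an inaccurate mean into a large value of one of two additive statistics. Let $\nu(B)=LmP(B)$ be the expected cell count, let $\kappa=e^{4\theta}(H+1)/m$, and define

$$
\begin{aligned}
u_w^\pm(B)&=\pm\lambda\sum_{i\le n:\,X_i\in B,\,W_i=w}(Y_i-\mu_w(B))-\kappa\nu(B)-\log(KJ),\\
v_w(B)&=\theta(\nu(B)-n_w(B))-\tfrac12\theta^2\nu(B)-\log K.
\end{aligned}
$$

**Lemma 1 (Cost of an inaccurate cell).** Suppose $P(B)>0$, $n_w(B)\ge m$, and $\pm\delta_w(B)\ge\epsilon-h+2hf$ for some $f\in(0,1]$. Then, with the same sign,

$$
u_w^\pm(B)+2\theta\,v_w(B)_+\ \ge\ 2fe^{-2\theta}\Delta\max\{1,LP(B)\}.
$$

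The case $f=1/2$ corresponds to an error of at least $\epsilon$. The remaining work is to bound how large a learner can make the sum of these statistics over the leaves.

### 2.1 Regularity conditions

**Assumption 1 (Bounded or normal outcomes).** There is an interval $[a,b]$ of length $R$ such that each conditional law of $Y$ given $(X,W)$ is either supported in $[a,b]$, or normal with mean in $[a,b]$ and variance at most $R^2$.

**Assumption 2 (Variance bound).** Whenever the learned tree is admissible, each leaf $B$ has $P(B)>0$ and $\operatorname{Var}(Y\mid W=w,X\in B)\le\sigma^2$ for all $w$.

The last assumption is used only where stated.

**Assumption 3 (Regular features).** $P$ has a density on $[0,1]^d$ with values in $[1/D,D]$.

### 2.2 The main result

**Proposition 1 (Main result: fixed number of features).** Suppose Assumptions 1 and 2 hold. Take $r=d$, or take any $r>1$ if Assumption 3 also holds. There is a constant $C$, depending only on $d$ in the first case and on $(d,r,D)$ in the second, with the following property. If

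$$
\beta^r=C(\rho^2H)^{2d}\exp(-e^{-4\theta}\Delta),
$$

then for every learner the sample means satisfy

$$
p_{\rm rand}\le\min\{\beta,\ \beta^rL^{r-1}\},\qquad
p_{\rm unif}\le(\beta L)^r.
$$

For the next result, draw one variable $\xi$ uniformly from $[-h,h]$, independently of the data and the tree. The *perturbed means* are $\hat\mu_w(B)+\xi$. This use of randomization is related to the randomized Markov inequality of Ramdas and Manole (2023).

**Proposition 2 (Main result: many features).** Suppose Assumptions 1 and 2 hold, and put $G=\log(d\rho^2H)+14$. For every learner:

- The sample means satisfy $p_{\rm rand}\le e^{6\theta}G/\Delta$ and $p_{\rm unif}\le2\exp(LG-e^{-4\theta}\Delta)$.
- The perturbed means satisfy $p_{\rm rand}\le e^{6\theta}G/(2\Delta)$.

Both propositions give bounds on $p_{\rm rand}$ that do not depend on $L$.

#### 2.2.1 The resulting sample sizes

Define $H^*$ by the following table.

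| Setting | Held fixed | Random test point | All leaves |
|---|---|---|---|
| (A) Regular features | $d,D$ | $\log(K/\alpha)$ | $\log(KL/\alpha)$ |
| (B) Arbitrary $P$ | $d$ | $\log(K/\alpha)+(d-1)\log\min\{L,1/\alpha\}$ | $\log(KL^d/\alpha)$ |
| (C) Arbitrary $P$ and $d$ | $\alpha$ | $\log K+\dfrac{\log d}{2\alpha}$ | $\log K+L\log d\quad(\dagger)$ |

**Corollary 1.** Suppose Assumptions 1 and 2 hold. Fix an entry, the quantities held fixed in its row, $\rho$, and $\eta>0$. There are $\theta_0>0$ and $M$ such that, if $\theta\le\theta_0$ and $H^*\ge M$, then

$$
m\ \ge\ (1+\eta)\frac{2\sigma^2}{\epsilon^2}H^* \tag{2}
$$

makes the corresponding failure probability at most $\alpha$ for every learner. Entry $(\dagger)$ also requires $\log d\ge M\log(2L)$. The random test point entry of (C) uses perturbed means, and all other entries use sample means.

### 2.3 Learning the partition

Row (A) reproduces (1) with no holdout. So does row (B) when $d=1$. The latter covers bins of a fixed score with any distribution, even if the cut points are tuned on the outcomes. Because the learner is arbitrary, it may include pruning, cross-validation, or an analyst's choice among many fitted trees.

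### 2.4 Given a fixed sample size

In setting (A), the random test point guarantee allows a leaf budget of

$$
L\sim\frac{n\epsilon^2}{2K\sigma^2\log(K/\alpha)}.
$$

This is twice the budget under an even split, and the tree is learned from twice as many observations.

In the other settings one can compare (2) with twice (1). At leading order, omitting the holdout is cheaper for all leaves in (B) when $L^{d-2}<K/\alpha$. It is cheaper for a random test point in (C) when $d<K^{2\alpha}$.

## 3 Evaluation against all estimators

An estimator here is any function of the data and the learned tree, and it may be randomized.

**Proposition 3 (Optimality).** Let $\alpha\le1/3$. Fix an entry of the table, the quantities held fixed in its row, and $\gamma\in(0,1)$. There is $M$ with the following property. Suppose $L\ge M$ and $H^*\ge M$, and for $(\dagger)$ suppose also that $\log d\ge M\log(2L)$. For all sufficiently small $\epsilon$, if

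$$
m=\left\lfloor\gamma\frac{2\sigma^2}{\epsilon^2}H^*\right\rfloor,
$$

then every estimator has failure probability greater than $\alpha$ for some learner and some distribution satisfying the assumptions of that row. The outcome can be taken to have two values.

For sample means, the random test point statement in (C) also holds with $H^*=\log K+(\log d)/\alpha$.

All six leading terms are therefore exact. When $\log d$ dominates $\log K$, sample means need twice the optimal sample size at a random test point.

## 4 Discussion and limitations

The comparisons with (1) concern leading terms as $H^*$ grows. The lower-order terms in Propositions 1 and 2 matter at moderate values. We claim no saving in the experiment of Ruiz (2024), where $K=2$, $\alpha=0.1$ and $d=12$, and we report no simulations. The table also leaves some joint regimes open, such as the uniform guarantee with $d$ polynomial in $L$.

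A holdout still has advantages. It permits partitions of any shape, guarantees conditional on the cell memberships, and any distribution of the test point over the leaves. Our results concern trees, average over the experiment, and draw the test point from $P$.

The lower bounds concern estimators that must work for every learner. The unfavorable learner may be tailored to the distribution. A procedure built for one known algorithm could need fewer observations.

## A Proofs

Lemmas 2–5 are stated and proved in Section A.4.

### A.1 Proof of Lemma 1

We drop the argument $B$. Since $\Delta>0$, we have $\log K\le H\le m\theta^2/2\le n_w\theta^2/2$. The definition of $v_w$ then gives $(1-\theta/2)\nu\le(1+\theta/2)n_w+(v_w)_+/\theta$. Hence

$$
n_w\ge e^{-2\theta}\nu-(v_w)_+/\theta. \tag{3}
$$

For $\theta\le1/20$ we have $e^{6\theta}\le1+7\theta\le\log4$, so

$$
2H-\Delta-\log(KJ)=(1+7\theta)H+\log4\ge m\kappa e^{2\theta}.
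$$

Using $m\lambda\epsilon=2H$, $m\lambda h=\Delta$ and $n_w\ge m$, we obtain

$$
u_w^\pm\ge(\kappa e^{2\theta}+2f\Delta/m)\,n_w-\kappa\nu.
$$

The coefficient of $n_w$ is at most $3H/m\le2\theta^2$. Substituting (3) gives $u_w^\pm+2\theta(v_w)_+\ge2fe^{-2\theta}\Delta LP(B)$. Substituting (3) only in the term $\kappa e^{2\theta}n_w$, and using $n_w\ge m$ in the other, gives the lower bound $2f\Delta$. ∎

### A.2 Proof of Propositions 1 and 2 and Corollary 1

**Passing to a Poisson sample.** Extend the data to an infinite i.i.d. sequence, and let $N\sim\mathrm{Poisson}(n)$ be independent. Suppose we use the experiment, including the learned tree, to select finitely many statistics, all of type $u$ or all of type $v$. Let $\Sigma_n$ be their sum. Let $\Sigma_N$ be the same sum computed from the first $N$ observations, with $\nu$ unchanged. Then

$$
e^{\Sigma_n}\le2\,\mathbb E[e^{\Sigma_N}\mid\text{experiment}]. \tag{4}
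$$

For type $u$, restrict to $N\ge n$ and apply Jensen's inequality, since the added summands have mean zero. For type $v$, restrict to $N\le n$, where the counts can only decrease. Each restriction has probability at least $1/2$.

**Scores.** Put $\phi(t)=e^t-1-t$. For a function $g(w,y)$, define

$$
S(B,g)=\sum_{i\le N:X_i\in B}g(W_i,Y_i)-n\mathbb E[1_B(X)(e^g-1)],
\qquad \Gamma(B,g)=n\mathbb E[1_B(X)\phi(g)].
$$

Then $\mathbb Ee^{S(B,g)}=1$ and $\mathbb ES(B,g)=-\Gamma(B,g)$. The score is additive in $B$, with independent values on disjoint sets.

Take $J$ equally spaced points of $[a,b]$, including its endpoints. We use the following functions $g$, called *labels*, with weights $\pi(g)$:

- outcome labels $\pm\lambda(Y-c)1\{W=w\}$, for grid points $c$, each of weight $1/(KJ)$;
- count labels $-\theta1\{W=w\}$, each of weight $1/K$.

Assumption 1 implies

$$
\mathbb E[\phi(\pm\lambda(Y-c))\mid X,W]\le\tfrac12\lambda^2e^{4\theta}\,\mathbb E[(Y-c)^2\mid X,W]. \tag{5}
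$$

For bounded outcomes this is Taylor's theorem. If $Y-c$ is normal with mean $z$ and variance $s^2$, the second derivative of its moment generating function is $((z+ts^2)^2+s^2)e^{tz+t^2s^2/2}$. For $|t|\le\lambda$ this is at most $(1+\theta)^2e^{\theta+\theta^2/2}(z^2+s^2)$, which gives (5).

The conditional second moment in (5) is at most $2R^2$, and $\phi(-\theta)\le\theta^2/2$. Since $m\theta^2=2\rho^2H$, every label satisfies

$$
\Gamma(B,g)\le\tfrac12A_0P(B),\qquad A_0=5\rho^2HL\ge L. \tag{6}
$$

On the Poisson sample, each statistic $u_w^\pm(B)$ or $v_w(B)$ of an admissible learned tree is at most

$$
S(B,g)+\log\pi(g) \tag{7}
$$

for some label of the same type, arm and sign. For $v$ this follows from $\phi(-\theta)\le\theta^2/2$. For $u$, the centered sum $S+\Gamma$ is affine in $c$, and at $c=\mu_w(B)$ it equals the first term of $u_w^\pm(B)$. It is therefore at least as large at one of the two neighboring grid points. That point is within $\sigma/\sqrt H$ of $\mu_w(B)$, so (5) and Assumption 2 give $\Gamma\le\kappa\nu(B)$.

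When bounding sums of scores, it suffices to consider rational thresholds. Indeed, if rational thresholds decrease to those of a given tree, the leaf indicators converge pointwise, so the scores and leaf probabilities converge.

Write $\Delta'=e^{-4\theta}\Delta$. By Lemma 1 with $f=1/2$, a leaf of an admissible tree with an error of at least $\epsilon$ satisfies

$$
\max_{w,\pm}u_w^\pm(B)\ge\Delta'\max\{1,LP(B)\}
\quad\text{or}\quad
\max_wv_w(B)\ge\Delta'\max\{1,LP(B)\}. \tag{8}
$$

**Proof of Proposition 1.** We may assume $\Delta'\ge2$, since otherwise $\beta\ge1$ for large enough $C$. Treat the two alternatives in (8) separately. Mark the leaves satisfying the chosen alternative, and let $Z$ be the sum of $\max\{1,LP(B)\}$ over them. Mark nothing if the tree is inadmissible.

For a rational box $Q$, define

$$
F(Q)=\sup_{B\subset Q}\max_g\{S(B,g)+\log\pi(g)-LP(B)\},
$$

where $B$ ranges over rational boxes. This function is increasing in $Q$, so it is $A$-regular, in the sense of Section A.4, for every $A$. The label weights sum to 3. For $1\le k\le L$, Lemma 4 and the inequality $(1+Lx)^r\le(rL/k)^re^{kx}$ give

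$$
\mathbb Ee^{F(Q)}\le C_1(\rho^2H)^{2d}(L/k)^re^{kP(Q)}.
$$

Suppose exactly $k$ leaves are marked. Whenever one side of a split contains no marked leaf, replace that node by its other child. The resulting tree has $k$ leaves, each containing one marked leaf. Thus (4), (7), (8) and Lemma 3 with $A=k$ yield

$$
\mathbb E[e^{(\Delta'-1)Z};\ k\text{ marked leaves}]
\le\{C_2(\rho^2H)^{2d}(L/k)^r\}^k.
$$

Put $\beta_0^r=C_2(\rho^2H)^{2d}e^{2-\Delta'}$. Since $Z\ge k$ on this event, $k^k\ge k!$, and $r\ge1$,

$$
\mathbb E[e^Z;Z>0]\le\sum_{k\ge1}(\beta_0L/k)^{rk}\le(e^{\beta_0L}-1)^r.
$$

It follows that $\mathbb Ee^Z\le e^{r\beta_0L}$, so $\mathbb EZ\le r\beta_0L$ by Jensen's inequality. We also have $\mathbb EZ\le(2\beta_0L)^r$. This follows from the last display if $\beta_0L\le1$, and from the Jensen bound otherwise.

Let $Z_u$ and $Z_v$ correspond to the two alternatives. Then $p_{\rm unif}\le\mathbb E(Z_u+Z_v)$ and $p_{\rm rand}\le\mathbb E(Z_u+Z_v)/L$. Taking $\beta=4r\beta_0$ proves the result. ∎

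**Proof of Proposition 2.** Summing over the learned leaves, put

$$
U=\sum_B\max_{w\ne w'}\{u_w^+(B)_++u_{w'}^-(B)_+\},
\qquad V=\sum_B\max_wv_w(B)_+.
$$

Set both to zero if the tree is inadmissible.

Consider sums $g^++g^-$ in which each term is an outcome label of the indicated sign or is zero. Two nonzero terms must use different arms. Give a zero term weight 1 and multiply the weights, so that the total weight is at most 4. Both $S$ and $\Gamma$ add over different arms.

Let $F(Q)$ be the maximum of $S(Q,g)+\log\pi(g)$ over these sums. By (6) it is $A_0$-regular. Also $F\ge0$ and $\mathbb Ee^{F(Q)}\le4$. Pad the tree to $L$ leaves with empty leaves. Then (4), (7) and Lemma 3 give

$$
\mathbb Ee^U\le2(240e^7d\rho^2H)^L\le e^{LG}.
$$

The count labels together with zero give $\mathbb Ee^V\le e^{LG}$ in the same way. The bound on $p_{\rm unif}$ now follows from (8) and Markov's inequality.

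Given the experiment, the perturbed means fail in leaf $B$ with probability at most $f_B^++f_B^-$, where

$$
f_B^\pm=\min\left\{1,\frac{(\max_w\{\pm\delta_w(B)\}-\epsilon+h)_+}{2h}\right\}.
$$

If both numbers are positive, they come from different arms, because $h<\epsilon$. For an admissible tree, Lemma 1 therefore gives

$$
2e^{-2\theta}\Delta L\sum_BP(B)(f_B^++f_B^-)\le U+4\theta V.
$$

By Jensen's inequality, $\mathbb EU$ and $\mathbb EV$ are at most $LG$. Hence $p_{\rm rand}\le e^{6\theta}G/(2\Delta)$. A leaf in which the sample means fail has $f_B^++f_B^-\ge1/2$, which gives twice this bound for them. ∎

**Proof of Corollary 1.** For fixed $\rho$ and large $H$,

$$
\Delta'\ge(1-O(\theta))H-\log K-O(\log H).
$$

Row (B) follows from Proposition 1 with $r=d$. Row (A) follows by fixing $r>1$ sufficiently close to 1. Row (C) follows from Proposition 2. For $(\dagger)$, note that $L\log H=L\log L+L\log(H/L)$ is an arbitrarily small fraction of $H$ when $M$ is large, since $H/L\ge\log d\ge M\log(2L)$. ∎

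### A.3 Proof of Proposition 3

Here we set $H=\gamma H^*$ and use the white noise $\zeta$ and the notion of a bad leaf from Lemma 5. It suffices to construct a finite family of trees, with all leaf probabilities above $1/L$, for which the relevant quantity $\Pi_{\rm rand}$ or $\Pi_{\rm unif}$ exceeds $2\alpha$. Asymptotic notation refers to $M\to\infty$.

**The case $H^*=\log K+O(1)$.** Take uniform features and one partition into $L-1$ equal slabs. The maximum of $K$ independent squared standard normals is $(2+o_p(1))\log K$. Each slab is therefore bad with probability tending to one, and $\Pi_{\rm rand}\to1$.

**Rows (A) and (B).** Fix $\eta\in(0,1/3)$ with $\gamma<1-\eta$. Put $q=\lfloor\eta L\rfloor$ for the uniform guarantee and $q=\lfloor\eta\min\{L,1/\alpha\}\rfloor$ for the random test point. If $q<4d$ and $L$ is large, we are in the preceding case. Otherwise use $b_0=\lceil L/q\rceil-1$ blocks and put $p=1/(b_0q)$. Then $1<pL\le1/(1-\eta)$.

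Each block has $d$ staircases of $q$ points, with mass $p/d$ per point. Configurations of this kind are known to have many maximal empty boxes (Naamad, Lee and Hsu, 1984; Dumitrescu and Jiang, 2009). For $d\ge2$, point $t$ of staircase $j$ has coordinates

$$
x_j=t,\qquad x_{j+1}=t-q-1,
$$

with indices modulo $d$ and all other coordinates zero. Translate the blocks along the first axis so that splits on $x_1$ separate them.

Choose any $t_1,\dots,t_d\in\{d+1,\dots,q-d\}$. In a block's own coordinates, the cuts $x_j\le t_j$ and $x_{j+1}>t_j-q-2$ retain exactly point $t_j$ of each staircase. The retained leaf has mass $p$. Each leaf cut off has at least $d$ points, so it has mass at least $p$. For $d=1$, use the points $1,\dots,q$ and retain $(t_1-1,t_1]$. Our family allows a separate choice in every block.

Put $z^2=2H/(d(1-\eta))$, and let $\bar\Phi$ be the standard normal tail. A block can be given a bad leaf if, for some arm, every staircase has an allowed point with noise above $z\sqrt{p/d}$. By independence, this has probability at least

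$$
1-\exp\{-K(1-e^{-q\bar\Phi(z)/2})^d\}
\ \ge\ \min\{3/4,\ c_dKq^d\bar\Phi(z)^d\}. \tag{9}
$$

For the inequality, the left side exceeds $3/4$ if $(1-e^{-q\bar\Phi(z)/2})^d\ge0.7$. Otherwise $q\bar\Phi(z)$ is bounded in terms of $d$, and concavity of $1-e^{-x}$ applies.

Since $\gamma<1-\eta$, we have $\bar\Phi(z)^de^{H^*}\to\infty$. For the uniform guarantee, $Kq^d\asymp\alpha e^{H^*}$, so (9) exceeds $2\alpha$. For the random test point, $\Pi_{\rm rand}$ is at least (9) divided by $q$. This exceeds $2\alpha$ because $3/(4q)>2\alpha$ and $Kq^{d-1}\asymp\alpha e^{H^*}$.

This proves (B). For (A), take the construction with $d=1$ and replace its points by equal slabs of the uniform distribution on the cube.

**Row (C): construction.** Let $P$ be uniform on $[0,1]^d$. Take a power of two $k$ and an integer $s\ge\max\{k,2\}$, and suppose $d\ge s$. Use $x_1$ to form $b_0=\lceil L/s\rceil-1$ equal blocks. Divide each block into $s$ leaves as follows.

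1. For $j=s,s-1,\dots,k+1$, split a new feature at $1/j$ and cut off the lower part as a leaf.
2. Divide the remainder into $k$ leaves $B_1,\dots,B_k$ by a perfect binary tree, splitting a new feature at $1/2$ at every node.

All leaves have mass $p=1/(b_0s)>1/L$. Each of the $s-1$ nodes may choose its feature from its own group of $q=\lfloor(d-1)/(s-1)\rfloor$ features. The groups are disjoint and exclude $x_1$.

Attach an arm $w_l$ to $B_l$. If $K\ge k$, choose it from its own group of $q'=\lfloor K/k\rfloor$ arms, with the groups disjoint. Otherwise use arm 1 throughout and put $q'=1$. The logarithm of the number of choices in a block is

$$
\mathcal E=(s-1)\log q+k\log q'.
$$

Let $\varsigma_l$ be $-1$ raised to the number of right turns leading to $B_l$ in the perfect tree. Define

$$
z_l=\varsigma_l\zeta(B_l,w_l)/\sqrt p,\qquad \Xi=k^{-1/2}\sum_lz_l.
$$

For each fixed choice, the $z_l$ are independent standard normals. We claim that, if two choices differ in $c$ features and $c'$ arms, then

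$$
1-\operatorname{Corr}(\Xi,\Xi')\ge\max\{c/s,\ c'/k\}. \tag{10}
$$

The second bound is trivial if $q'=1$. Otherwise the arm groups are disjoint, so only leaves with unchanged arms contribute to the correlation, each at most $1/k$.

For the first bound, suppose $c_1$ features change in step 1 and $c_2$ in step 2. The two remainders from step 1 overlap in the fraction

$$
\prod_{j\text{ changed}}(1-1/j)\le1-c_1/s.
$$

For step 2, define $\psi=1\{w=w_l\}$ at leaf $l$. At an internal node, let $\psi$ equal $\psi_{\rm left}$ on the left side and $-\psi_{\rm right}$ on the right. Write $\langle\psi,\psi'\rangle=\sum_w\int\psi\psi'\,dP$. We show by induction that a subtree with $j$ leaves and $i$ changed features satisfies $j\langle\psi,\psi'\rangle\le j-i$.

This is clear at a leaf. At an unchanged node, the inner product is the average of the two child inner products. At a changed node, it is one quarter of their sum minus one quarter of the two cross terms. The cross terms vanish for disjoint arm groups. With a single arm they are nonnegative, because the two children use independent features and have equal means. A changed node therefore satisfies $j\langle\psi,\psi'\rangle\le(j-i+1)/2\le j-i$, completing the induction.

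The two steps use independent features. Since $c_1\le s-k$,

$$
\operatorname{Corr}(\Xi,\Xi')\le(1-c_1/s)(1-c_2/k)\le1-c/s,
$$

which proves (10).

Index the individual feature and arm choices by $i$. Let $q_i$ be the number of options for choice $i$, and put $a_i=(\log q_i)/\mathcal E$. A convex combination of the two bounds in (10) gives

$$
1-\operatorname{Corr}(\Xi,\Xi')\ge(1-1/s)\sum_{i\text{ changed}}a_i.
$$

Apply the Sudakov–Fernique inequality to $\Xi$ and the process $\sum_i\sqrt{(1-1/s)a_i}\,g_{i,j_i}$, where the $g_{i,j}$ are independent standard normals. The expected maximum of $q_i$ such normals is at least $\sqrt{2\log q_i}$ minus an absolute constant. Also $\operatorname{Var}(\max\Xi)\le1$ by the Gaussian Poincaré inequality. Consequently

$$
\max\Xi\ge\sqrt{2(1-1/s)\mathcal E}-O(\sqrt s)-O_p(1). \tag{11}
$$

**Row (C): all leaves.** Take $k=1$ and $s=L-1$. Then $\mathcal E=(1-o(1))H^*$, $s=o(\mathcal E)$, and $pL\to1$. By (11), $\max\Xi>\sqrt{2HpL}$ with probability tending to one. Thus $\Pi_{\rm unif}\to1$.

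**Row (C): random test point.** Fix a small $\eta<1/3$ and then a large power of two $k>2/\eta^3$. Put $s=\lfloor(1-\eta)k/(2\alpha)\rfloor\ge k$. If $d<s$, the case $H^*=\log K+O(1)$ applies. Otherwise $\mathcal E\to\infty$ and $pL\to1$.

A union bound on chi-squared tails gives $\max\sum_lz_l^2\le(2+o_p(1))\mathcal E$. At the choice maximizing $\Xi$, write $\bar z=\Xi/\sqrt k$. By (11), $\bar z>0$ with probability tending to one, and

$$
k\bar z^2\ge(2-2/s-o_p(1))\mathcal E,\qquad
\sum_l(z_l-\bar z)^2\le(2/s+o_p(1))\mathcal E.
$$

Since $k/(s-1)<2$, with probability tending to one all but $2/\eta^2$ of the leaves have $z_l\ge(1-\eta)\bar z$. Moreover,

$$
\frac{\mathcal E}k=\log K+\frac{s-1}k\log d-O(1).
$$

For $\eta$ small and $k$ large in terms of $\gamma$, these leaves have $z_l^2>2HpL$ and are bad. Choosing separately in each block gives

$$
\Pi_{\rm rand}\ge(1-o(1))\frac{k-2/\eta^2}s>\frac{(1-\eta)k}s\ge2\alpha.
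$$

For sample means, apply this construction with $\alpha/2$ in place of $\alpha$ and use the last assertion of Lemma 5. ∎

### A.4 Additional lemmas

Lemmas 2–4 concern the Poisson sample of Section A.2. Rational boxes may be empty or have infinite endpoints, and rational thresholds may be infinite.

A random function $F$ of boxes is *$A$-regular* if $F(Q)$ is integrable, depends only on the observations in $Q$, and satisfies

$$
\mathbb E[F(Q')\mid\text{observations in }Q]\ge F(Q)-AP(Q'\setminus Q)
\qquad(Q\subset Q').
$$

The score $S(\cdot,g)$ is $A$-regular when $\Gamma(\cdot,g)\le AP$. Finite maxima preserve regularity. By independence on disjoint sets, so does passing from $F$ to $Q\mapsto\sum_lF(Q\cap B_l)$, for fixed disjoint boxes $B_l$.

**Lemma 2 (One threshold).** If $F$ is $A$-regular, $Q_1\subset\dots\subset Q_t$, and $AP(Q_t\setminus Q_1)\le1$, then

$$
\mathbb E\max_ie^{F(Q_i)}\le e^2\,\mathbb Ee^{F(Q_t)}.
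$$

*Proof.* The sequence $M_i=F(Q_i)+AP(Q_i\setminus Q_1)$ is a submartingale. Doob's $L^p$ inequality for $e^{M_i/p}$ gives $\mathbb E\max_ie^{M_i}\le(p/(p-1))^p\,\mathbb Ee^{M_t}$. Let $p\to\infty$ and use $F(Q_i)\le M_i\le F(Q_i)+1$. ∎

**Lemma 3 (Maximum over trees).** Let $F$ be $A$-regular, with $A\ge k$. Suppose $\mathbb Ee^{F(Q)}\le\omega e^{kP(Q)}$ for all rational boxes $Q$. Then, over trees $T$ with $k$ leaves and rational thresholds,

$$
\mathbb E\sup_T\exp\sum_{B\in T}F(B)\le(12e^7d\omega A/k)^k.
$$

*Proof.* By monotone convergence, we may restrict thresholds to a finite set. A *shape* is a binary tree with a feature assigned to each internal node. There are at most $(4d)^{k-1}$ shapes with $k$ leaves.

For a shape $\tau$ with $j$ leaves, let $F_\tau(Q)$ be the maximum of $\sum_lF(Q\cap B_l)$ over its thresholds. This function is $A$-regular. We prove by induction that

$$
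\mathbb Ee^{F_\tau(Q)}\le\omega^je^{5(j-1)}e^{kP(Q)}\Psi_j(AP(Q)),
\qquad \Psi_j(x)=\frac{(x+2j-2)^{j-1}}{(j-1)!}. \tag{12}
$$

The case $j=1$ is the hypothesis. Otherwise, let the child shapes $\tau_1,\tau_2$ have $j_1,j_2$ leaves. Let $Q_t^-$ and $Q_t^+$ be the two parts of $Q$ for root threshold $t$, and put $x=AP(Q)$. Group the thresholds by $i=\lfloor AP(Q_t^-)\rfloor$. Within one group, write $a_t=e^{F_{\tau_1}(Q_t^-)}$ and $b_t=e^{F_{\tau_2}(Q_t^+)}$.

We need a simple form of the disjoint occurrence idea of van den Berg and Kesten (1985). Let $t_y$ be the first threshold in the group with $a_t>y$. Then

$$
\max_ta_tb_t\le\int_0^\infty1\{t_y\text{ exists}\}\max_{t\ge t_y}b_t\,dy.
$$

The event $\{t_y=t\}$ depends only on observations in $Q_t^-$, whereas $\max_{t'\ge t}b_{t'}$ depends only on those in $Q_t^+$. By independence,

$$
\mathbb E\max_ta_tb_t\le\mathbb E\max_ta_t\ \mathbb E\max_tb_t.
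$$

Apply Lemma 2 to each factor, at a total cost of $e^4$, and then apply the induction hypothesis. The largest left and right parts have masses at most $(i+1)/A$ and $(x-i)/A$. These sum to $P(Q)+1/A$, which costs a further factor $e^{k/A}\le e$. Summing over groups proves (12), because the beta integral gives

$$
\sum_{i=0}^{\lfloor x\rfloor}\Psi_{j_1}(i+1)\Psi_{j_2}(x-i)
\le\int_0^{x+1}\Psi_{j_1}(y+1)\Psi_{j_2}(x+1-y)\,dy\le\Psi_j(x).
$$

Finally, take $Q=\mathbb R^d$, sum over shapes, and use $\Psi_k(A)\le(3eA/k)^k$. ∎

**Lemma 4 (Maximum over boxes).** Let $r$ be as in Proposition 1. For every label $g$ and rational box $Q$,

$$
\mathbb E\sup_{B\subset Q}e^{S(B,g)-LP(B)}\le C(\rho^2H)^{2d}(1+LP(Q))^r,
$$

where $B$ ranges over rational boxes and $C$ has the same dependence as in Proposition 1.

*Proof.* We use two published counts of the inclusion-maximal open boxes in $(0,1)^d$ that avoid $q$ given points. Both are immediate for $d=1$.

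- There are at most $C_d(1+q)^d$ such boxes (Naamad, Lee and Hsu, 1984; Backer and Keil, 2010).
- For independent uniform points, their expected number is at most $C_d(1+q)\log^{d-1}(2+q)$ (Dumitrescu and Jiang, 2013).

The random sampling argument that follows adapts that of Clarkson and Shor (1989).

The case $P(Q)=0$ is trivial. Otherwise, map the conditional law on $Q$ to a law $\tilde P$ on the unit cube. When using Assumption 3, rescale affinely, so that the density lies in $[D^{-2},D^2]$. In the general case, apply each coordinate's distribution function, breaking ties with independent uniforms. The marginals are then uniform, and (6) still holds for sets in the new coordinates. In both cases each rational sub-box agrees almost surely with an open box. Put $z=LP(Q)$, so that $LP(B)=z\tilde P(B)$.

Fix an open box $O$. Its sub-boxes are obtained by intersecting it with $2d$ half-spaces. For each half-space in turn, divide a finite set of thresholds into at most $1+A_0P(O)$ groups, as in Lemma 3, and apply Lemma 2 to the maximum over the remaining thresholds. Since $\mathbb Ee^{S(B,g)}=1$, induction and monotone convergence give

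$$
\mathbb E\sup_{B\subset O}e^{S(B,g)}
\le\{e^2(1+A_0P(O))\}^{2d}
\le C(\rho^2H)^{2d}e^{z\tilde P(O)/2}. \tag{13}
$$

Draw an auxiliary Poisson process of intensity $z\tilde P$, and let $\mathcal M$ be its set of maximal empty boxes. A fixed box $B$ is empty with probability $e^{-LP(B)}$, and it then lies in some $O\in\mathcal M$. Therefore

$$
\sup_Be^{S(B,g)-LP(B)}\le\mathbb E_{\mathcal M}\sum_{O\in\mathcal M}\sup_{B\subset O}e^{S(B,g)}.
$$

By (13), it remains to bound $\mathbb E\sum_{O\in\mathcal M}e^{z\tilde P(O)/2}$.

Almost surely, each face of $O\in\mathcal M$ either lies on the boundary of the cube or has exactly one auxiliary point in its relative interior. Let $I$ be the set of faces of the second kind. Their points determine $O$. Let $\chi_I$ indicate that a tuple of points lies in the relative interiors of the faces it determines. The multivariate Mecke formula gives

$$
\mathbb E\sum_{O\in\mathcal M}e^{z\tilde P(O)/2}
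=\sum_Iz^{|I|}\int\chi_I\,e^{-z\tilde P(O)/2}\,d\tilde P^{|I|}.
$$

By the same formula, this is at most $2^{2d}$ times the expected number of maximal empty boxes at intensity $z\tilde P/2$. The first count bounds it by $C(1+z)^d$.

Under Assumption 3, compare the density and the exponent with Lebesgue measure. The sum is at most $(2D^4)^{2d}$ times the expected count for a uniform Poisson process of mean $z/(2D^2)$. The second count bounds this by $C(1+z)^r$ for every $r>1$. ∎

**Lemma 5 (Reduction for lower bounds).** Fix $K,L,H,P$ and a finite family of trees whose leaves all have probability greater than $1/L$. Let $\zeta(\cdot,w)$ be independent Gaussian white noises with $\operatorname{Var}\zeta(B,w)=P(B)$. Call a leaf $B$ *bad* if

$$
\max_w|\zeta(B,w)|>P(B)\sqrt{2HL}.
$$

Let $\Pi_{\rm rand}$ be the expected maximum, over the family, of the total mass of a tree's bad leaves. Let $\Pi_{\rm unif}$ be the probability that some tree has a bad leaf.

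Take $m=\lfloor2\sigma^2H/\epsilon^2\rfloor$ and let $\epsilon\to0$. For either guarantee, the worst-case failure probability over learners and outcomes in $\{a,a+2\sigma\}$ is at least $\Pi/2-o(1)$, uniformly over estimators. For sample means it is at least $\Pi-o(1)$.

*Proof.* Such outcomes satisfy Assumptions 1 and 2. By the law of large numbers, all trees in the family are admissible with probability tending to one.

Let $c$ range over the positive-probability cells of the common refinement of the trees. On cell $c$ and arm $w$, let $Y=a+2\sigma$ with probability $t_{cw}$. Give these parameters independent $\mathrm{Beta}(\sqrt n,\sqrt n)$ priors. Put

$$
\zeta_n(c,w)=2P(c)\sqrt{Lm}\,\{t_{cw}-\mathbb E[t_{cw}\mid\text{data}]\},
$$

and extend $\zeta_n$ additively to the leaves.

The posteriors are independent beta laws, with both parameters equal to $(1+o_p(1))LmP(c)/2$. A standardized beta law converges to the normal in total variation as both parameters grow, by Stirling's formula and Scheffé's lemma. Thus the law of $(\text{data},\zeta_n)$ is within $o(1)$ in total variation of the law of $(\text{data},\zeta)$, with $\zeta$ independent of the data. Moreover,

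$$
\mu_w(B)=\mathbb E[\mu_w(B)\mid\text{data}]
+\frac{\sigma\zeta_n(B,w)}{P(B)\sqrt{Lm}}. \tag{14}
$$

Let the learner select the first tree maximizing the bad mass computed from $\zeta_n$. For each fixed parameter vector, this is a function of the data. Replacing $\zeta_n$ by $\zeta$ in the learner and in (14) changes the prior-averaged failure probability by $o(1)$.

Now change $\zeta$ to $-\zeta$. This preserves the joint law, the data, and the selected tree. In every bad leaf it moves some target (14) by more than $2\epsilon$. Any estimator therefore fails in that leaf for at least one of the two signs. The average failure probability is at least $\Pi/2-o(1)$, and some parameter vector attains at least the average.

For sample means, set every $t_{cw}=1/2$. By the central limit theorem, the variables $P(B)\sqrt{Lm}\,\delta_w(B)/\sigma$ converge jointly to $\zeta(B,w)$. The learner that maximizes the mass of inaccurate leaves then has failure probability tending to $\Pi$. ∎
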